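\documentclass[final,5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\biboptions{round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Elementwise Bernstein Property of the Continuous-Time Riccati Solution for Companion Matrices, and a Multi-Input Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a real single-input plant in controller companion form, we show that each entry of the stabilizing solution of the continuous-time Riccati equation is concave in the state weight $Q\succ0$ and is a complete Bernstein function along every positive semidefinite direction. Its derivatives of all orders in such a direction therefore alternate in sign. The recently proved entrywise positivity of companion Lyapunov solutions is the statement for the first derivative. For any real stabilizable plant with $m$ independent inputs, the same properties hold for the $k$th coefficient of the optimal closed-loop polynomial raised to the power $2/\min(k,m)$, and for no plant can this exponent be increased. It follows that for identical, identically weighted companion-form agents of any order, coupled by an undirected graph in the cost, the optimal regulator is a consensus law with nonnegative coupling gains. The direct discrete-time analogues fail, but a single-input version holds after a Cayley transformation.
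\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Given a real stabilizable pair $(A,B)$ and a weight $Q\succ0$, the Riccati equation
\begin{equation}
  XA+A^\T X-XBB^\T X+Q=0
  \label{eq:are}
\end{equation}
has exactly one stabilizing solution $X(Q)$. Since $x^\T X(Q)x$ is an optimal cost, $X(Q)$ is increasing and concave in the Loewner order; see \citet{LR1995}. This gives no information on how an off-diagonal entry of $X$, or an individual feedback gain, responds to a change of weight. We ask what can be said about that response when $A$ is a companion matrix, and what remains of the answer for a general plant.

The question is prompted by a conjecture of Fortuna: if $A$ is a Hurwitz companion matrix and $Q\succeq0$, then the solution of $XA+A^\T X=-Q$ has nonnegative entries. \citet{Ferrante2026} settled the case of real eigenvalues and explained the consequence for the signs of regulator gains. \citet{WCC2026} removed the restriction on the spectrum, using real accretive matrices. The derivative of $X(Q)$ solves a Lyapunov equation for the closed loop, whose poles need not be real. Their theorem thus determines the sign of the first derivative of each entry of $X(Q)$, and also of the second. From the third derivative on, the forcing term is no longer evidently semidefinite.

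Dependence on the weight has been studied from other directions. For a fixed vector $x$, the half-plane mapping property of $x^\T Xx$ as a function of a complex weight belongs to Weyl--Titchmarsh theory \citep{HS1981}. Monotonicity of the closed-loop coefficients can be deduced from the return difference identity \citep{Kalman1964,AM1990} and classical comparison theorems for derivatives of polynomials \citep{RS2002}, and we do not claim it as new. The first coefficient is the ``sum of roots'' of \citet{KHAY2007}. For $A=0$ and $B=I$, our concavity theorem reduces to a power version, due to \citet{Sra2020}, of the inequality of \citet{ML1957}.

We first treat all orders at once. For a companion plant, each entry of $X(Q_0+\lambda Q_1)$ with $Q_0\succ0$, $Q_1\succeq0$ is a complete Bernstein function of $\lambda$. The reason is that, for a complex weight, the imaginary part of $X$ satisfies a Lyapunov inequality for a \emph{real} companion matrix.

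We then drop the companion form and the single input. The coefficients $c_k$ of the optimal closed-loop polynomial take the place of the entries. If $B$ has rank $m$, then $c_k^{2/\min(k,m)}$ is concave in $Q$ and has the same Bernstein property, and the exponent is the largest possible for every plant. The proof places the complex closed loop in a pencil of accretive matrices and bounds the phase of $c_k$ by that of a real Hurwitz polynomial of degree at most $\min(k,m)$.

The higher derivatives have a concrete meaning. When identical agents are weakly coupled through a graph in the cost, the $d$th derivative decides whether the optimal controller makes agents at distance $d$ attract or repel each other. Such problems decouple along the eigenvectors of the graph \citep{BK2008,GM2020}, and optimal synchronizing laws are known to be diffusive \citep{ZA2016}. For single integrators the optimal gain is again a Laplacian \citep{CR2010}. We obtain this sign property for companion-form agents of every order and for every coupling strength.

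The main results are in Section~\ref{sec:problem}. Section~\ref{sec:pencil} constructs the pencil, and Section~\ref{sec:proofs} completes the proofs. Networks are treated in Section~\ref{sec:network} and discrete time in Section~\ref{sec:discrete}.

\paragraph{Notation}
We write $\mathcal P_n$ for the cone of real positive definite $n\times n$ matrices, $\succeq$ and $\succ$ for the Loewner order, and $e_1,\dots,e_n$ for the standard basis. The transpose is $M^\T$, the conjugate transpose is $M^*$, and $\im M$ is taken entry by entry. The sum of the principal minors of order $k$ is $E_k(M)$; it is the coefficient of $s^{n-k}$ in $\det(sI+M)$. We put $\Omega:=\mathbb C\setminus(-\infty,0]$ and $v_n(s):=(1,s,\dots,s^{n-1})^\T$. A polynomial is Hurwitz if it has no zero with $\re s\ge0$.

\section{Continuous-time problem and main results}
\label{sec:problem}

Let $(A,B)$ be a real stabilizable pair of order $n$, with $m:=\operatorname{rank}B\ge1$, and put $S:=BB^\T$. A fixed positive definite control weight can be absorbed in $B$. The stabilizing solution $X(Q)$ of \eqref{eq:are} is positive definite and depends analytically on $Q\in\mathcal P_n$ \citep{LR1995}. Write
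\begin{align*}
  c(s;Q)&:=\det\bigl(sI-A+SX(Q)\bigr)\\
  &\phantom{:}=s^n+c_1(Q)s^{n-1}+\dots+c_n(Q).
\end{align*}
The plant is in \emph{companion form} if
\begin{equation}
  A=\begin{bmatrix}
    0&1&&0\\
     &\ddots&\ddots&\\
    0&&0&1\\
    -\sigma_n&-\sigma_{n-1}&\cdots&-\sigma_1
  \end{bmatrix},\qquad B=e_n .
  \label{eq:companion}
\end{equation}
Here $a(s):=\det(sI-A)$ need not be Hurwitz. In this form
\begin{equation}
  c(s;Q)=a(s)+e_n^\T X(Q)v_n(s).
  \label{eq:gain}
\end{equation}

A \emph{complete Bernstein function} is a function on $(0,\infty)$ of the form
\begin{equation}
  g(\lambda)=\gamma_0+\gamma_1\lambda
  +\int_{(0,\infty)}\frac{\lambda}{\lambda+\tau}\,d\mu(\tau),
  \label{eq:cbf}
\end{equation}
where $\gamma_0,\gamma_1\ge0$ and $\mu$ is a nonnegative measure with $\int(1+\tau)^{-1}d\mu<\infty$. Such a function is nondecreasing and concave. We use two standard facts \citep[Chapters~6 and~7]{SSV2012}.
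\begin{itemize}
\item[(F1)] A function $g:(0,\infty)\to[0,\infty)$ is a complete Bernstein function if and only if it extends holomorphically to $\Omega$ with $\im g(w)\ge0$ for $\im w>0$.
\item[(F2)] A finite pointwise limit of complete Bernstein functions is a complete Bernstein function.
\end{itemize}

Let $\mathcal B_n$ be the class of functions $f:\mathcal P_n\to[0,\infty)$ such that
\begin{itemize}
\item[(B1)] $f$ is concave on $\mathcal P_n$;
\item[(B2)] $\lambda\mapsto f(Q_0+\lambda Q_1)$ is a complete Bernstein function whenever $Q_0,Q_1\succeq0$ and $Q_0+Q_1\succ0$.
\end{itemize}
Condition (B1) also covers indefinite directions. The class $\mathcal B_n$ is a convex cone, and by (F2) it is closed under finite pointwise limits.

\begin{theorem}
\label{thm:entries}
For a plant in the companion form \eqref{eq:companion},
\[
  X_{k\ell}\in\mathcal B_n,\qquad 1\le k,\ell\le n .
\]
If $Q_0\succeq0$ and $Q_1\succ0$, no entry of $X(Q_0+\lambda Q_1)$ is constant in $\lambda$.
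\end{theorem}

Differentiating \eqref{eq:cbf} gives the following consequence.

\begin{corollary}
\label{cor:derivatives}
For the plant \eqref{eq:companion}, let $Q_0\succ0$, $Q_1\succeq0$ and $\lambda\ge0$. Then
\[
  (-1)^{d-1}\frac{\partial^d}{\partial\lambda^d}X(Q_0+\lambda Q_1)
\]
is entrywise nonnegative for every $d\ge1$.
\end{corollary}

When $A$ is Hurwitz, $X(\lambda Q)/\lambda$ tends to the Lyapunov solution as $\lambda\downarrow0$. The theorem of \citet{WCC2026} is therefore a limiting case of Theorem~\ref{thm:entries}, as well as an ingredient of its proof.

The entrywise statement does not extend to several inputs: $A=0$ and $B=I$ give $X(Q)=Q^{1/2}$, which may have negative entries. Formula \eqref{eq:gain} suggests a substitute that does not depend on coordinates.

\begin{theorem}
\label{thm:coefficients}
Let $(A,B)$ be any real stabilizable pair with $\operatorname{rank}B=m\ge1$. For $1\le k\le n$ and $\rho:=\min(k,m)$,
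\[
  c_k^{2/\rho}\in\mathcal B_n .
\]
For every such pair and every $\nu>2/\rho$, the function $c_k^{\nu}$ is not concave on $\mathcal P_n$.
\end{theorem}

In particular, the inequality of Brunn--Minkowski type
\[
  c_k\Bigl(\frac{Q+Q'}2\Bigr)^{2/\rho}
  \ge\frac{c_k(Q)^{2/\rho}+c_k(Q')^{2/\rho}}2
\]
holds for all $Q,Q'\succ0$. With a single input, the square of every closed-loop coefficient is concave in $Q$.

\section{Complex weights: a pencil of accretive matrices}
\label{sec:pencil}

Throughout this section $(A,B)$ is real and stabilizable. Fix $Q_0,Q_1\succ0$ and $\theta\in\{0,1\}$. For $w\in\Omega$ put $r:=1+\theta w\in\Omega$, and consider
\begin{equation}
  ZA+A^\T Z-r^{-1}ZSZ+Q_0+wQ_1=0 .
  \label{eq:complex}
\end{equation}
The choice $\theta=0$ will give (B2), and $\theta=1$ will give (B1). The first lemma is the Weyl--Titchmarsh construction, in the form that we need.

\begin{lemma}
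\label{lem:weyl}
Equation \eqref{eq:complex} has a solution $Z(w)=Z(w)^\T$, holomorphic on $\Omega$, for which $A-r^{-1}SZ(w)$ is Hurwitz. It satisfies $\im Z(w)\succ0$ for $\im w>0$, and
\begin{equation}
  Z(w)=r\,X\Bigl(\frac{Q_0+wQ_1}{r}\Bigr),\qquad w>0 .
  \label{eq:perspective}
\end{equation}
\end{lemma}

\begin{proof}
Let $(x(t),p(t))$ solve the linear differential equation with matrix
\[
  \mathcal H:=\begin{bmatrix}A&-r^{-1}S\\-Q_0-wQ_1&-A^\T\end{bmatrix},
\]
and put $u:=-r^{-1}B^\T p$. Since $p^*Sp/\bar r=r\|u\|^2$,
\begin{equation}
  -\frac{d}{dt}\,x^*p=J_0+wJ_1,
  \label{eq:energy}
\end{equation}
where
\[
  J_0:=x^*Q_0x+\|u\|^2,\qquad J_1:=x^*Q_1x+\theta\|u\|^2 .
\]
Because $w\in\Omega$, a combination of $1$ and $w$ with nonnegative coefficients vanishes only when both coefficients do. Recall also that, by stabilizability, $\ker B^\T$ contains no eigenvector of $A^\T$ whose eigenvalue has nonnegative real part.

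An imaginary eigenvalue of $\mathcal H$ would give a nonzero exponential solution with $x^*p$ constant. Then \eqref{eq:energy} forces $x=0$ and $B^\T p=0$, so that $p$ is an eigenvector of the excluded kind. Hence $\mathcal H$ has no imaginary eigenvalue. The matrix $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]\mathcal H$ is symmetric, so $\mathcal H$ is similar to $-\mathcal H^\T$. Its stable invariant subspace therefore has dimension $n$, and the corresponding spectral projection is holomorphic in $w$.

For a solution in the stable subspace, \eqref{eq:energy} integrates to
\begin{equation}
  x(0)^*p(0)=\int_0^\infty J_0\,dt+w\int_0^\infty J_1\,dt .
  \label{eq:integrated}
\end{equation}
If $x(0)=0$, then $x\equiv0$, $B^\T p\equiv0$ and $\dot p=-A^\T p$. The vectors $p(t)$ then span an $A^\T$-invariant subspace of $\ker B^\T$ on which $-A^\T$ is Hurwitz, and this subspace must be zero. Thus the stable subspace is the graph $p=Z(w)x$ of a holomorphic matrix function. Its invariance is equation \eqref{eq:complex}, and $\mathcal H$ acts on it as $A-r^{-1}SZ$, which is consequently Hurwitz.

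For two stable solutions, $x_1^\T p_2-p_1^\T x_2$ is constant and tends to zero. Hence $Z=Z^\T$. Taking $x(0)$ real and nonzero in \eqref{eq:integrated} shows that $\im Z\succ0$ when $\im w>0$. For $w>0$, the matrix $Z$ is real, and dividing \eqref{eq:complex} by $r$ gives \eqref{eq:perspective}.
\end{proof}

Let $U:=\{w:\im w>0\}\cup(0,\infty)$. For $w\in U$, take the principal square root and separate real and imaginary parts:
\[
  \sqrt r=\alpha+\ii\beta,\qquad Z/\sqrt r=Y_0+\ii Y_1 .
\]
Then $\alpha>0$, $\beta\ge0$, the matrices $Y_0,Y_1$ are real symmetric, and
\[
  V:=\im Z=\beta Y_0+\alpha Y_1 .
\]
We now replace the imaginary unit in the closed loop by a variable. Define
\begin{equation}
  C(z):=-A+S\,\frac{Y_0+zY_1}{\alpha+z\beta},\qquad \re z\ge0 .
  \label{eq:pencil}
\end{equation}
Thus $C(0)$ is real, while $C(\ii)=-A+r^{-1}SZ$.

\begin{lemma}
\label{lem:pencil}
If $\im w>0$ and $\re z\ge0$, then
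\[
  VC(z)+C(z)^*V\succ0 .
\]
\end{lemma}

\begin{proof}
The imaginary part of \eqref{eq:complex} reads
\[
  -VA-A^\T V=(\im w)Q_1-Y_0SY_1-Y_1SY_0 .
\]
Let $0\ne\xi\in\mathbb C^n$, and put
\[
  y_j:=B^\T Y_j\xi,\qquad
  \eta:=\frac{y_0+zy_1}{\alpha+z\beta},\qquad
  \delta:=y_1-\beta\eta .
\]
Then
\[
  \xi^*\bigl(VC(z)+C(z)^*V\bigr)\xi
  =(\im w)\,\xi^*Q_1\xi+2\re\Gamma,
\]
where $\Gamma:=(\beta y_0+\alpha y_1)^*\eta-y_0^*y_1$. Using $y_1=\beta\eta+\delta$ and $y_0=\alpha\eta-z\delta$, we find
\begin{align*}
  \Gamma&=\alpha y_1^*\eta-y_0^*\delta\\
  &=\alpha\beta\|\eta\|^2+\bar z\|\delta\|^2
    +\alpha(\delta^*\eta-\eta^*\delta).
\end{align*}
The last term is purely imaginary, so $\re\Gamma\ge0$. Since $Q_1\succ0$, the lemma follows.
\end{proof}

The next step uses the Gauss--Lucas theorem in the way familiar from the theory of polynomials with the half-plane property \citep{COSW2004}. If a complex polynomial of degree $n$ is Hurwitz, then so are its derivatives of order at most $n$. None of them vanishes at the origin, and hence
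\begin{equation}
  -M\text{ Hurwitz}\ \Longrightarrow\ E_k(M)\ne0,\qquad 1\le k\le n,
  \label{eq:gl}
\end{equation}
for every complex $n\times n$ matrix $M$.

\begin{lemma}
\label{lem:q}
Let $1\le k\le n$, $\rho=\min(k,m)$ and $w\in U$. Then
\[
  q_w(z):=(\alpha+z\beta)^{\rho}E_k\bigl(C(z)\bigr)
\]
is a real Hurwitz polynomial of degree at most $\rho$, with $q_w(0)>0$. Its coefficients are continuous in $w\in U$, and it is constant in $z$ when $w>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:pencil}, $C(z)=C(0)+\zeta M$, where
\[
  \zeta:=\frac{z}{\alpha+z\beta},\qquad
  M:=S\Bigl(Y_1-\frac\beta\alpha Y_0\Bigr).
\]
The matrix $M$ is real and has rank at most $m$. Every minor of order $k$ of $C(0)+\zeta M$ is therefore a real polynomial in $\zeta$ of degree at most $\rho$. Clearing the denominator shows that $q_w$ is a real polynomial of degree at most $\rho$, with coefficients continuous in $w$.

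If $w>0$, then $\beta=0$ and $Y_1=0$, so $-C(z)$ is the Hurwitz matrix of Lemma~\ref{lem:weyl} for every $z$, and $q_w$ is constant. If $\im w>0$, then $V\succ0$, and Lemma~\ref{lem:pencil} shows that $-C(z)$ is Hurwitz for $\re z\ge0$. In both cases \eqref{eq:gl} gives $q_w(z)\ne0$ for $\re z\ge0$. Finally, $\det(sI+C(0))$ is real, monic and Hurwitz, so its coefficients are positive and $q_w(0)>0$.
\end{proof}

\section{Proofs of the continuous-time theorems}
\label{sec:proofs}

Both theorems are obtained from the same criterion.

\begin{lemma}
\label{lem:criterion}
Let $f:\mathcal P_n\to[0,\infty)$ be continuous. Suppose that
\[
  G_\theta(\lambda):=(1+\theta\lambda)\,
  f\Bigl(\frac{Q_0+\lambda Q_1}{1+\theta\lambda}\Bigr)
\]
is a complete Bernstein function for all $Q_0,Q_1\succ0$ and $\theta\in\{0,1\}$. Then $f\in\mathcal B_n$.
\end{lemma}

\begin{proof}
The case $\theta=0$ is (B2) for definite $Q_0,Q_1$. For semidefinite matrices, replace $Q_j$ by $Q_j+\varepsilon I$ and use (F2). Next, for $0<t<1$,
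\[
  f\bigl((1-t)Q_0+tQ_1\bigr)=(1-t)\,G_1\Bigl(\frac t{1-t}\Bigr).
\]
Since $G_1$ is concave, its perspective $(x,y)\mapsto yG_1(x/y)$ is jointly concave for $x,y>0$. The right-hand side is thus concave in $t$, and (B1) follows.
\end{proof}

We also need the strict form of the Lyapunov result. To keep the paper self-contained we include a short proof, which uses the argument of \citet{Fejer1922} for locating the zeros of orthogonal polynomials.

\begin{lemma}[\citealp{WCC2026}]
\label{lem:wcc}
Let $F$ be a real companion matrix as in \eqref{eq:companion}, and let $V\in\mathcal P_n$ satisfy $VF+F^\T V\prec0$. Then all entries of $V$ are positive.
\end{lemma}

\begin{proof}
Identify $p\in\mathbb C^n$ with the polynomial $p^\T v_n(s)$, and put $\langle p,q\rangle:=p^*V^{-1}q$. On polynomials of degree at most $n-2$, the matrix $F^\T$ acts as multiplication by $s$. Since $FV^{-1}+V^{-1}F^\T\prec0$, we have $\re\langle q,sq\rangle<0$ for every such $q\ne0$.

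Let $\phi_0,\dots,\phi_{n-1}$ be the real orthonormal polynomials, with $\deg\phi_j=j$ and positive leading coefficients. If $\phi_j=(s-s_0)q$, then $\langle q,\phi_j\rangle=0$, so $s_0=\langle q,sq\rangle/\langle q,q\rangle$ has negative real part. Thus $\phi_j$ is Hurwitz, and its $j+1$ coefficients are positive. Orthonormality means that $V=\sum_j\phi_j\phi_j^\T$. Every term is entrywise nonnegative, and the last is entrywise positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}]
For $Q\succ0$, the closed loop $F=A-e_ne_n^\T X(Q)$ is a real companion matrix, and
\[
  XF+F^\T X=-Q-XSX\prec0 .
\]
Hence $X_{k\ell}(Q)>0$ by Lemma~\ref{lem:wcc}.

Now fix $Q_0,Q_1\succ0$ and $\theta\in\{0,1\}$, and let $\im w>0$. The matrix
\[
  -C(0)=A-\alpha^{-1}e_ne_n^\T Y_0
\]
is again a real companion matrix. By Lemmas~\ref{lem:weyl} and~\ref{lem:pencil}, it satisfies the hypothesis of Lemma~\ref{lem:wcc} with $V=\im Z(w)$. Therefore
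\begin{equation}
  \im Z_{k\ell}(w)>0 .
  \label{eq:imZ}
\end{equation}
By (F1) and \eqref{eq:perspective}, Lemma~\ref{lem:criterion} applies to $f=X_{k\ell}$.

For the last assertion, apply \eqref{eq:imZ} with $\theta=0$ to the definite pair $Q_0+Q_1$, $Q_1$. A function that is a real constant on $(0,\infty)$ cannot have such a continuation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coefficients}]
Fix $Q_0,Q_1\succ0$ and $\theta\in\{0,1\}$, and put
\[
  \psi(w):=(\sqrt r)^{\rho}\,E_k\bigl(-A+r^{-1}SZ(w)\bigr),
  \qquad w\in\Omega .
\]
This function is holomorphic, positive on $(0,\infty)$, and zero-free by \eqref{eq:gl}. Since $\Omega$ is simply connected, it has a holomorphic logarithm $\log\psi$ that is real on $(0,\infty)$.

For $w\in U$ we have $\psi(w)=q_w(\ii)$. By Lemma~\ref{lem:q},
\[
  \Lambda(w):=\log q_w(0)
  +\int_0^1\frac{\ii\,q_w'(\ii t)}{q_w(\ii t)}\,dt
\]
is a continuous logarithm of $\psi$ on the connected set $U$, and it is real for $w>0$. Hence $\Lambda=\log\psi$ on $U$.

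The imaginary part of $\Lambda(w)$ is the increase of the phase of $q_w(\ii t)$ over $0\le t\le1$. The phase of a real Hurwitz polynomial of degree $d$ is nondecreasing along the imaginary axis, and its total increase over $0\le t<\infty$ is $d\pi/2$. Consequently
\[
  0\le\im\log\psi(w)\le\frac{\rho\pi}2,\qquad \im w>0 .
\]
By (F1), $\exp\bigl(\frac2\rho\log\psi\bigr)$ is a complete Bernstein function. By \eqref{eq:perspective}, it is the function $G_\theta$ of Lemma~\ref{lem:criterion} for $f=c_k^{2/\rho}$. This proves that $c_k^{2/\rho}\in\mathcal B_n$.

To prove sharpness, let $\lambda\ge1$ and $X=X(\lambda I)$. Comparing costs gives $X\preceq\lambda X(I)$. By \eqref{eq:are}, the matrix $D:=X^{1/2}(SX-A)X^{-1/2}$ has symmetric part
\[
  H=\tfrac12X^{-1/2}(\lambda I+XSX)X^{-1/2}\succeq\gamma I,
  \quad \gamma:=\frac1{2\|X(I)\|}.
\]
Let $b$ be the least nonzero singular value of $B$. Any $y$ in the range of $B$ can be written as $Bu$ with $\|u\|\le\|y\|/b$. For $x=X^{1/2}y$ we then have
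\begin{align*}
  x^\T Hx&\ge\sqrt\lambda\,\|y\|\,\|B^\T Xy\|\\
  &\ge b\sqrt\lambda\,u^\T B^\T Xy=b\sqrt\lambda\,\|x\|^2 .
\end{align*}
Thus $H$ has at least $m$ eigenvalues that are no smaller than $b\sqrt\lambda$.

Adding a real skew-symmetric matrix to a positive definite matrix does not decrease the determinant. Applying this to each principal submatrix of $D$ gives
\[
  c_k(\lambda I)=E_k(D)\ge E_k(H)\ge(b\sqrt\lambda)^{\rho}\gamma^{k-\rho}.
\]
For $\nu>2/\rho$, the function $c_k(\lambda I)^\nu$ grows faster than linearly, and so it is not concave.
\end{proof}

A high-gain limit removes the plant from the statement. For $\Pi\in\mathcal P_n$, let $p_\Pi$ be the spectral factor of $\Pi$, that is, the unique Hurwitz polynomial of degree $n-1$ with positive coefficients and
\[
  |p_\Pi(\ii\omega)|^2=v_n(\ii\omega)^*\,\Pi\,v_n(\ii\omega),
  \qquad\omega\in\mathbb R .
\]

\begin{corollary}
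\label{cor:factor}
For the plant \eqref{eq:companion}, $\tau^{-1/2}c(\,\cdot\,;\tau\Pi)\to p_\Pi$ as $\tau\to\infty$. The square of each coefficient of $p_\Pi$, as a function of $\Pi$, belongs to $\mathcal B_n$.
\end{corollary}

\begin{proof}
Since $(sI-A)^{-1}e_n=v_n(s)/a(s)$, the return difference identity \citep{Kalman1964} states that, on the imaginary axis,
\[
  \tau^{-1}|c(s;\tau\Pi)|^2=\tau^{-1}|a(s)|^2+|p_\Pi(s)|^2 .
\]
The polynomials $\tau^{-1/2}c(\,\cdot\,;\tau\Pi)$ therefore have bounded coefficients for $\tau\ge1$. Any limit point has nonnegative coefficients and the same modulus as $p_\Pi$ on the axis. By Hurwitz's theorem it has no zero with $\re s>0$, so it equals $p_\Pi$. By Theorem~\ref{thm:coefficients} with $m=1$, the functions $\Pi\mapsto\tau^{-1}c_k(\tau\Pi)^2$ lie in $\mathcal B_n$, and hence so do their limits.
\end{proof}

\begin{remark}
This limit also identifies all coordinates in which the gains behave as in Theorem~\ref{thm:entries}. After a real change of state $x=T\tilde x$ in \eqref{eq:companion}, the optimal gain is $e_n^\T X(Q)T$. Its entries lie in $\mathcal B_n$ if $T$ is entrywise nonnegative. Conversely, suppose only that they are nonnegative for every $Q\succ0$. By \eqref{eq:gain} and Corollary~\ref{cor:factor}, the coefficient vector of $p_\Pi$ has a nonnegative inner product with each column of $T$. Take $\Pi=e_je_j^\T+\varepsilon I$. As $\varepsilon\downarrow0$, the same compactness argument gives $p_\Pi\to s^{j-1}$. Hence $T$ is entrywise nonnegative.
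\end{remark}

\section{Positivity of the optimal coupling in networks}
\label{sec:network}

Consider $N$ agents $\dot x_i=Ax_i+e_nu_i$ with the same companion matrix \eqref{eq:companion}. Let $g_{ij}=g_{ji}\ge0$ be the edge weights of an undirected graph with Laplacian $L$. The cost is the integral over $[0,\infty)$ of
\begin{equation}
  \sum_i\bigl(x_i^\T Q_0x_i+u_i^2\bigr)
  +\sum_{i<j}g_{ij}(x_i-x_j)^\T Q_1(x_i-x_j).
  \label{eq:cost}
\end{equation}
The controller may use the states of all agents, and no sign is assumed for the entries of $Q_0$ and $Q_1$.

\begin{theorem}
\label{thm:network}
Let $Q_0\succ0$ and $Q_1\succeq0$. The optimal control for \eqref{eq:cost} is
\begin{equation}
  u_i=-e_n^\T X(Q_0)x_i-\sum_{j\ne i}K_{ij}(x_i-x_j),
  \label{eq:law}
\end{equation}
where the row vectors $K_{ij}=K_{ji}$ are entrywise nonnegative. Moreover:
\begin{itemize}
\item[(a)] If the graph is connected and $Q_1\succ0$, every entry of every $K_{ij}$ is positive.
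\item[(b)] If $i,j,h$ are distinct and every path from $i$ to $h$ passes through $j$, then $K_{ih}\le K_{ij}$ entrywise.
\end{itemize}
\end{theorem}

On a tree, and in particular on a string of vehicles, (b) says that each coupling gain is nonincreasing along every path leading away from agent $i$.

\begin{proof}
The state weight is $I\otimes Q_0+L\otimes Q_1$. If $L=\sum_p\lambda_pP_p$ is the spectral decomposition of $L$, then
\[
  \sum_pP_p\otimes X(Q_0+\lambda_pQ_1)
\]
solves the Riccati equation of the network and is stabilizing. Let $x^{(\ell)}\in\mathbb R^N$ collect the $\ell$th states of the agents. The optimal control is
\[
  u=-\sum_{\ell=1}^n\kappa_\ell(L)x^{(\ell)},\qquad
  \kappa_\ell(\lambda):=X_{n\ell}(Q_0+\lambda Q_1).
\]
By Theorem~\ref{thm:entries}, $\kappa_\ell$ has the form \eqref{eq:cbf} with some measure $\mu_\ell$ and with $\gamma_0=\kappa_\ell(0)$. By \eqref{eq:gain} and Theorem~\ref{thm:coefficients}, $\kappa_\ell(\lambda)=O(\sqrt\lambda)$ at infinity, so $\gamma_1=0$. With $R_\tau:=(L+\tau I)^{-1}$, it follows that
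\[
  \kappa_\ell(L)=\kappa_\ell(0)I+\int(I-\tau R_\tau)\,d\mu_\ell(\tau).
\]
The integrand equals $R_\tau L$, which is symmetric and has zero row sums. This gives \eqref{eq:law} with
\begin{equation}
  (K_{ij})_\ell=\int\tau\,(R_\tau)_{ij}\,d\mu_\ell(\tau).
  \label{eq:Kij}
\end{equation}
For $\Delta>\max_iL_{ii}$, the matrix $\Delta I-L$ is entrywise nonnegative with row sums $\Delta$. Hence
\[
  R_\tau=\sum_{d\ge0}\frac{(\Delta I-L)^d}{(\Delta+\tau)^{d+1}}
\]
is entrywise nonnegative, and it is entrywise positive if the graph is connected. Thus $K_{ij}\ge0$. If $Q_1\succ0$, then $\kappa_\ell$ is not constant, so $\mu_\ell\ne0$. This proves (a).

For (b), let $\varphi$ be the $i$th column of $R_\tau$. Let $\mathcal D$ be the set of vertices other than $j$ that cannot be reached from $i$ without visiting $j$. Then $h\in\mathcal D$, $i\notin\mathcal D$, and all neighbours of vertices in $\mathcal D$ lie in $\mathcal D\cup\{j\}$. For $l\in\mathcal D$,
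\[
  \tau\varphi_l=\sum_{l'}g_{ll'}(\varphi_{l'}-\varphi_l).
\]
If the maximum of $\varphi$ on $\mathcal D$ exceeded $\varphi_j\ge0$, then at a maximizing vertex the left-hand side would be positive and the right-hand side nonpositive. Hence $\varphi_h\le\varphi_j$, and (b) follows from \eqref{eq:Kij}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:network} involves every order in Corollary~\ref{cor:derivatives}. If $i$ and $j$ are at graph distance $d\ge1$, then
\[
  \kappa_\ell(\varepsilon L)_{ij}
  =\frac{\varepsilon^d}{d!}\,\kappa_\ell^{(d)}(0)\,(L^d)_{ij}
  +O(\varepsilon^{d+1}),
\]
and $(L^d)_{ij}$ has sign $(-1)^d$. The Lyapunov theorem is the case $d=1$, that of weakly coupled neighbours.
\end{remark}

\begin{remark}
Pure consensus problems, with $Q_0=0$ and $Q_1\succ0$, are covered in the usual limiting sense. Put $\kappa_\ell(\lambda)=X_{n\ell}(\lambda Q_1)$ and $\kappa_\ell(0):=\kappa_\ell(0+)$. The gains for the weight $Q_0=\varepsilon Q_1$ are $\kappa_\ell(L+\varepsilon I)$, and they converge to $\kappa_\ell(L)$. The proof above applies to this limit, including (a) and (b).
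\end{remark}

The assumption that all agents carry the same weight $Q_0$ cannot be omitted.

\begin{example}
Take two double integrators with individual weights $\operatorname{diag}(1,2)$ and $\operatorname{diag}(4,5)$. Couple them with $g_{12}=\varepsilon$ and $Q_1=e_2e_2^\T$. At $\varepsilon=0$ the closed loops are
\[
  F_1=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad
  F_2=\begin{bmatrix}0&1\\-2&-3\end{bmatrix}.
\]
The upper right block of the Riccati solution is $\varepsilon W+O(\varepsilon^2)$, where $F_1^\T W+WF_2=e_2e_2^\T$. Substitution verifies that
\[
  W=\frac1{36}\begin{bmatrix}-10&-1\\2&-7\end{bmatrix}.
\]
The position of the second agent thus enters $u_1$ with coefficient $-\varepsilon/18+O(\varepsilon^2)$. For small $\varepsilon>0$ this coupling is repulsive.
\end{example}

\section{Discrete time and the Cayley transformation}
\label{sec:discrete}

Let $A$ be the companion matrix \eqref{eq:companion}. For $Q\succ0$, let $X$ now denote the stabilizing solution of
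\begin{equation}
  X=A^\T XA-\frac{A^\T Xe_ne_n^\T XA}{1+X_{nn}}+Q .
  \label{eq:dare}
\end{equation}
The optimal gain is $K=e_n^\T XA/(1+X_{nn})$, and $c(z):=\det(zI-A+e_nK)$ has its zeros in the open unit disk. The Stein counterexample of \citet{WCC2026} rules out the direct analogues of both main theorems.

\begin{example}
Let
\[
  A=\begin{bmatrix}0&1\\ \frac14&-\frac12\end{bmatrix},
  \qquad Q=\lambda I .
\]
This matrix is Schur stable. By the implicit function theorem, $X$ is analytic at $\lambda=0$, and its derivative $X'$ there solves $X'-A^\T X'A=I$. Hence
\[
  X=\frac\lambda{25}\begin{bmatrix}31&-16\\-16&96\end{bmatrix}+O(\lambda^2)
\]
and $K=\frac{\lambda}{25}[\,24\ \ {-64}\,]+O(\lambda^2)$. For small $\lambda>0$, the entry $X_{12}$ is negative and decreasing. The coefficient of $z$ in $c(z)$ is $\frac12-\frac{64}{25}\lambda+O(\lambda^2)$, which is also decreasing.
\end{example}

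The statement about coefficients is recovered after a normalization and a change of variable that is the same for all plants.

\begin{theorem}
\label{thm:cayley}
For equation \eqref{eq:dare} with any real companion matrix $A$, write
\[
  p(s):=\sqrt{1+X_{nn}}\,(1-s)^n\,c\Bigl(\frac{1+s}{1-s}\Bigr)
  =\sum_{j=0}^np_j(Q)s^j .
\]
Then $p_j>0$ and $p_j^2\in\mathcal B_n$ for $0\le j\le n$.
\end{theorem}

\begin{proof}
Each zero $z_0$ of $c$ contributes to $p$ the factor $(1-z_0)+(1+z_0)s$, whose zero lies in the open left half-plane. Also $p(0)>0$, because $c(1)>0$. Thus $p$ is a real Hurwitz polynomial of degree $n$ with positive coefficients.

The discrete return difference identity \citep{AM1990} states that
\[
  (1+X_{nn})|c(z)|^2=|a(z)|^2+v_n(z)^*Qv_n(z),\qquad |z|=1 .
\]
Write $a(z)=\mathbf a^\T v_{n+1}(z)$, and define the real matrix $M$ by
\[
  (1-s)^nv_{n+1}\Bigl(\frac{1+s}{1-s}\Bigr)=Mv_{n+1}(s).
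\]
It is nonsingular, since the polynomials $(1+s)^j(1-s)^{n-j}$ are linearly independent. Put
\[
  \Pi(Q):=M^\T\left(\mathbf a\mathbf a^\T+
  \begin{bmatrix}Q&0\\0&0\end{bmatrix}\right)M .
\]
The last entry of $\mathbf a$ is $1$, so $\Pi(Q)\succ0$ for $Q\succ0$. The identity above says that $p=p_{\Pi(Q)}$.

The map $\Pi$ is affine, $\Pi(0)\succeq0$, and its linear part preserves semidefiniteness. Composition with $\Pi$ therefore sends $\mathcal B_{n+1}$ into $\mathcal B_n$. Corollary~\ref{cor:factor}, in dimension $n+1$, completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The entrywise positivity of companion Lyapunov solutions is the first of an infinite sequence of sign conditions satisfied by the continuous-time Riccati solution. Together they make the optimal coupling of identical, identically weighted companion-form agents attractive at every distance. For a general stabilizable plant, the entries give way to the closed-loop coefficients, whose exact concavity exponent is $2/\min(k,m)$.

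In discrete time the original coordinates lose these properties, while the normalized Cayley coefficients keep them in the single-input companion case. We have not determined which multi-input agents, or which families of nonidentical agents, admit coordinates in which the optimal coupling is nonnegative on every graph.

\begin{thebibliography}{99}

\bibitem[Anderson and Moore(1990)]{AM1990}
Anderson, B.D.O., Moore, J.B., 1990. Optimal Control: Linear Quadratic Methods. Prentice-Hall.

\bibitem[Borrelli and Keviczky(2008)]{BK2008}
Borrelli, F., Keviczky, T., 2008. Distributed LQR design for identical dynamically decoupled systems. IEEE Trans. Automat. Control 53, 1901--1912.

\bibitem[Cao and Ren(2010)]{CR2010}
Cao, Y., Ren, W., 2010. Optimal linear-consensus algorithms: an LQR perspective. IEEE Trans. Syst. Man Cybern. B 40, 819--830.

\bibitem[Choe et~al.(2004)]{COSW2004}
Choe, Y.-B., Oxley, J.G., Sokal, A.D., Wagner, D.G., 2004. Homogeneous multivariate polynomials with the half-plane property. Adv. Appl. Math. 32, 88--187.

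\bibitem[Fej\'er(1922)]{Fejer1922}
Fej\'er, L., 1922. \"Uber die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. Math. Ann. 85, 41--48.

\bibitem[Ferrante(2026)]{Ferrante2026}
Ferrante, A., 2026. On the Lyapunov equation with the state matrix in companion form. arXiv:2606.16492.

\bibitem[Gao and Mahajan(2020)]{GM2020}
Gao, S., Mahajan, A., 2020. Optimal control of network-coupled subsystems: spectral decomposition and low-dimensional solutions. arXiv:2009.12367.

\bibitem[Hinton and Shaw(1981)]{HS1981}
Hinton, D.B., Shaw, J.K., 1981. On Titchmarsh--Weyl $M(\lambda)$-functions for linear Hamiltonian systems. J. Differential Equations 40, 316--342.

\bibitem[Kalman(1964)]{Kalman1964}
Kalman, R.E., 1964. When is a linear control system optimal? J. Basic Eng. 86, 51--60.

\bibitem[Kanno et~al.(2007)]{KHAY2007}
Kanno, M., Hara, S., Anai, H., Yokoyama, K., 2007. Sum of roots, polynomial spectral factorization, and control performance limitations. Report METR 2007-51, University of Tokyo.

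\bibitem[Lancaster and Rodman(1995)]{LR1995}
Lancaster, P., Rodman, L., 1995. Algebraic Riccati Equations. Oxford University Press.

\bibitem[Marcus and Lopes(1957)]{ML1957}
Marcus, M., Lopes, L., 1957. Inequalities for symmetric functions and Hermitian matrices. Canad. J. Math. 9, 305--312.

\bibitem[Rahman and Schmeisser(2002)]{RS2002}
Rahman, Q.I., Schmeisser, G., 2002. Analytic Theory of Polynomials. Oxford University Press.

\bibitem[Schilling et~al.(2012)]{SSV2012}
Schilling, R.L., Song, R., Vondra\v{c}ek, Z., 2012. Bernstein Functions: Theory and Applications, 2nd ed. De Gruyter.

\bibitem[Sra(2020)]{Sra2020}
Sra, S., 2020. New concavity and convexity results for symmetric polynomials and their ratios. Linear Multilinear Algebra 68, 1031--1038.

\bibitem[Wang et~al.(2026)]{WCC2026}
Wang, M., Colaneri, P., Chen, J., 2026. Elementwise positivity of the solution to Lyapunov equation for Hurwitz companion matrices. arXiv:2609.11651.

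\bibitem[Zeng and Allg\"ower(2016)]{ZA2016}
Zeng, S., Allg\"ower, F., 2016. Structured optimal feedback in multi-agent systems: a static output feedback perspective. arXiv:1609.00655.

\end{thebibliography}

\end{document}
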